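# Globally Optimal MMD Landmarks Can Be Worse than Random Ones for Federated Distance and Kernel Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated t-SNE, UMAP and spectral clustering (Qiao, Ma, and Fan 2024) learn $n$ landmarks by minimizing a Gaussian maximum mean discrepancy (MMD), and then estimate the global distance or kernel matrix by the Nyström formula. This work asks how accurate the estimate is when the landmark problem is solved to global optimality. The error is the spectral norm divided by the number of data points, and our examples have dimension proportional to $n$.

The Euclidean distance estimate is not uniformly consistent. For every large even $n$ there is a bounded dataset on which its error exceeds an absolute constant, although random landmarks achieve $O(\log n/n)$. For the Gaussian kernel matrix, with $n$ a power of four, the worst-case error is $n^{-1/2+o(1)}$ on bounded data and $n^{-1/4+o(1)}$ on data within bounded distance of a subspace of fixed dimension at least two. No fixed ratio between the learning and reconstruction bandwidths improves on $n^{-1/2}$, so the known guarantee for the squared kernel is tight. All lower bounds follow from one theorem that plants a prescribed global minimizer in the nonconvex MMD objective.

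## 1 Introduction

Visualization and clustering methods need pairwise distances or similarities, which are unavailable when the data are held by separate clients. Qiao, Ma, and Fan (2024) address this with federated distribution learning (FedDL). The clients jointly fit $n$ synthetic landmarks by minimizing an MMD and report their distances or kernel values to these landmarks. The server then completes the matrix by the Nyström method. Fed-tSNE and Fed-UMAP use the completed distance matrix, and Fed-SpeClust uses the completed kernel matrix.

The accuracy of this completion is not settled by their analysis. For $n_x$ data points, the spectral bounds in their Theorems 3 and 5 contain the term $2n_x$, whereas the noiseless kernel error never exceeds $n_x$. No bound is given for distances. One might hope that a better analysis would show learned landmarks to be as good as landmarks sampled from the data. We show that this is false, even with exact optimization and no privacy noise.

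The contributions are as follows.

- We construct datasets, in dimension growing linearly with $n$, whose optimal landmarks are prescribed in advance (Theorem 1).
- We show that the distance estimate of Fed-tSNE and Fed-UMAP can keep a constant error as the number of landmarks and the dimension grow (Theorem 2).
- We prove lower bounds for kernel estimation at every fixed bandwidth ratio (Theorem 3).
- We give upper bounds that match the exponents in three settings (Theorem 4).

| Estimated matrix | Data | Worst-case error at the optimum | Random landmarks |
|---|---|---|---|
| Euclidean distances | radius $5$ | $\Omega(1)$ | $O(\log n/n)$ on the same data |
| Learning kernel | within $R$ of a $d$-dimensional subspace | $n^{-1/4+o(1)}$ | $O(\log n/n)$ |
| Learning kernel | radius $R$ | $n^{-1/2+o(1)}$ | $O(\log n/n)$ |
| Square root of the learning kernel | arbitrary | $\Theta(n^{-1/2})$ | $O(\log n/n)$ |

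*Table 1: Normalized spectral error. Lengths are in units of the learning bandwidth, $R\ge6$ and $d\ge2$ are fixed, the ambient dimension is unrestricted, and $n$ runs through powers of four.*

## 2 Related work

**Nyström approximation.** The method was brought to kernel learning by Williams and Seeger (2001) and analyzed by Drineas and Mahoney (2005). Our benchmark is the following consequence of Rudi, Camoriano, and Rosasco (2015, Lemma 6). For a positive semidefinite kernel with diagonal at most one, $n$ independent uniform samples from the data give normalized spectral error

$$O\big(\log(n/\delta)/n\big)\quad\text{with probability at least }1-\delta. \tag{1}$$

Wang and Zhang (2013) prove lower bounds relative to the best low-rank approximation that hold for every choice of columns. Such bounds do not separate one landmark rule from another.

**Discrepancy-based landmarks.** The closest earlier work is by Gauthier and Suykens (2018) and Hutchings and Gauthier (2022). They choose landmarks through the discrepancy of the *squared* kernel, which bounds the Nyström error from above. Theorem 4(a) is that known inequality combined with the Monte Carlo rate. The matching lower bound for minimizers is the new part.

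**Minimum-MMD points.** Point sets with small MMD (Gretton et al. 2012) are mostly studied for integration (Teymur et al. 2021; Dwivedi and Mackey 2021). Because the objective is nonconvex, recent work treats stationary points (Chen et al. 2025) or local minima with free weights on the line (Logarajah, Knoblauch, and Sharrock 2026).

**Discussion.** Exhibiting landmarks with small MMD and large Nyström error would not limit FedDL, since the optimizer might prefer different landmarks. The difficulty is to control every global minimizer, and we know of no earlier Nyström lower bound that does so. Our certificate of optimality adapts the linear programming method for energy minimization of Yudin (1993) and Cohn and Kumar (2007).

## 3 Optimal Landmarks of FedDL

### 3.1 Framework

Let $X$ consist of $n_x$ points in $\mathbb R^m$ and let $Y=(y_1,\dots,y_n)$. Repeated points are allowed, and $\mu_X,\nu_Y$ denote the empirical measures. After rescaling, the learning kernel is $k(x,y)=e^{-|x-y|^2/2}$. For a finite signed measure $\sigma$, put $\psi_\sigma=\int k(\cdot,x)\,d\sigma(x)$. We write $\|\cdot\|_\kappa$ for the norm of the reproducing kernel Hilbert space of a kernel $\kappa$, and omit the subscript when $\kappa=k$.

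The FedDL objective $F(Y)$ averages the clients' unbiased estimates of the squared MMD. We weight clients by their sample sizes, which gives uniform weights for clients of equal size. Expanding the square shows that, however the data are partitioned,

$$F(Y)=\tfrac{n}{n-1}J_{\mu_X}(Y)+\text{const},\qquad J_\mu(Y)=\big\|\psi_{\nu_Y}-(1-\tfrac1n)\psi_\mu\big\|^2. \tag{2}$$

We call $Y$ **near-optimal** if $F(Y)\le\inf F+n^{-3}$. Such landmarks always exist and include every global minimizer.

For a positive semidefinite reconstruction kernel $\kappa$ with matrices $K$, the error is

$$
\begin{aligned}
E_\kappa(X,Y)&=\tfrac1{n_x}\big\|K_{X,X}-K_{X,Y}K_{Y,Y}^\dagger K_{Y,X}\big\|_2\\
&=\sup\Big\{\int f^2\,d\mu_X:\ \|f\|_\kappa\le1,\ f|_Y=0\Big\}.
\end{aligned}\tag{3}
$$

The second form holds because the residual is the Gram matrix of the features $\kappa(\cdot,x)$ after projecting out the landmark features. We define $E_D(X,Y)$ by the first form, with the matrices $D$ of unsquared Euclidean distances in place of $K$.

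### 3.2 Planting a minimizer

Let $n$ be even and $d\ge0$. Let $u_1,\dots,u_{n/2}\in\mathbb R^d$ have empirical measure $\nu_0$, and let $\mu_0$ be a nonnegative measure on $\mathbb R^d$ with at most $n$ atoms and mass at most $2$. We call $(\mu_0,\nu_0)$ **$A$-admissible** if $h=\psi_{\mu_0}-\psi_{\nu_0}$ satisfies

$$h(u_1)=\dots=h(u_{n/2}),\qquad \nabla h(u_i)=0\ \text{ for all }i,\qquad \|h\|_{C^2}\le A/n .$$

Here $\|h\|_{C^2}$ is the supremum of $|\partial_\xi^l h(u)|$ over points $u$, unit vectors $\xi$ and $l\in\{0,1,2\}$. We give each $u_i$ its own coordinate axis and define the planted landmarks

$$Y^*=\{(u_i,\pm2e_i):1\le i\le n/2\}\subset\mathbb R^d\times\mathbb R^{n/2}.$$

**Theorem 1 (Planted optimum of FedDL).** *For every $A\ge1$ there are $b,C,n_0>0$ with the following property. For every even $n\ge n_0$, every $A$-admissible pair and every $n_x\ge n^5$, there is a dataset $X$ of size $n_x$ such that:*

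*(a) Each data point is $(u,0)$ with $u\in\operatorname{supp}\mu_0$, or $(u_i,te_i)$ with $|t|\le5$. Each point of $Y^*$ has $\mu_X$-mass at least $1/(2n)$.*

*(b) Every near-optimal $Y$ can be ordered so that $\|Y-Y^*\|_F^2\le C/n$.*

*(c) Let $\kappa=\int k^\beta d\omega(\beta)$, where $\omega$ is a probability measure with compact support in $(0,\infty)$. If $\|f\|_\kappa\le1$ and $f|_{Y^*}=0$, then every near-optimal $Y$ satisfies*

$$E_\kappa(X,Y)\ge\frac b2\int f(u,0)^2\,d\mu_0(u)-\frac{C'}{n},$$

*where $C'$ depends only on $A$ and $\omega$.*

The proof is in Appendix A. Moving a landmark a distance $\delta\le1$ from its planted position costs at least a constant times $\delta^2/n^2$. Since $h$ is pointwise of order $1/n$, the move gains only $O(b\delta^2/n^2)$ from the remaining data. Thus $b\mu_0$ can form a constant fraction of the dataset without attracting a single landmark.

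## 4 Applications of the Planted Optimum

### 4.1 Federated t-SNE and UMAP

**Theorem 2 (Constant error of distance estimation).** *There is an absolute constant $c>0$ such that, for all large even $n$ and all $n_x\ge n^5$, some dataset of size $n_x$ in the ball of radius $5$ in $\mathbb R^{n/2}$ satisfies*

$$E_D(X,Y)\ge c\quad\text{for every near-optimal }Y.$$

*On the same dataset, $n$ independent uniform samples give $E_D=O(\log n/n)$ with probability $1-o(1)$.*

The proof is in Appendix B. The data lie at several distances from the origin, but the optimal landmarks lie essentially on one sphere. A single Gaussian bandwidth barely detects this loss of radial variation, while the Euclidean distance mixes all bandwidths and does detect it. The constant $c$ is small and has not been optimized.

### 4.2 Federated spectral clustering

We allow the server to reconstruct the kernel $k^\beta$ for a fixed $\beta>0$. Fed-SpeClust has $\beta=1$, and learning with the squared kernel corresponds to $\beta=1/2$.

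**Theorem 3 (Lower bounds for kernel estimation).** *Fix $\beta>0$. There is $c_\beta>0$ such that the following holds for all large powers of four $n$ and all $n_x\ge n^5$, with datasets of size $n_x$ and dimension at most $n$.*

*(a) For some dataset in a ball of radius $6$, every near-optimal $Y$ satisfies*

$$E_{k^\beta}(X,Y)\ge c_\beta\, n^{-1/2}.$$

*(b) If $\beta\ge1/2$, then for some dataset within distance $5$ of a two-dimensional plane, every near-optimal $Y$ satisfies*

$$E_{k^\beta}(X,Y)\ge c_\beta\, n^{-1/(4\beta)}(\log n)^{-1-3/(4\beta)}.$$

The proof is in Appendix C. For $\beta=1$, the error in (b) is roughly the fourth root of the random-sampling bound (1).

The lower bounds in Theorems 2 and 3 also hold in the Frobenius norm, which dominates the spectral norm. They persist if the landmark matrix $W$ is replaced by a best lower-rank approximation $W_r$, as Qiao, Ma, and Fan allow. For kernels this follows from $W_r^\dagger\preceq W^\dagger$, and the distance case is treated in Appendix B.

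## 5 FedDL with Matching Upper Bounds

**Theorem 4 (Upper bounds for kernel estimation).** *Let $n\ge2$ and let $Y$ be near-optimal for a dataset $X$ in any dimension.*

*(a) $E_{k^{1/2}}(X,Y)\le2n^{-1/2}$.*

*(b) Suppose $X$ lies within distance $R$ of a $d$-dimensional affine subspace. For every $\theta>0$ there is $C=C(d,R,\theta)$ such that*

$$E_k(X,Y)\le\begin{cases}C\,n^{-1/2+\theta},&d=0,\\ C\,n^{-1/4+\theta},&d\ge1.\end{cases}$$

The proof is in Appendix D. Theorems 3 and 4 together give the kernel rows of Table 1. They also identify an optimal choice among fixed bandwidth ratios: learning with the square of the reconstruction kernel guarantees $O(n^{-1/2})$ on all data, and no other ratio has a better worst-case rate.

## 6 Conclusion

Solving the FedDL objective exactly can leave a constant error in the distance matrix, and can make the kernel error polynomially larger than that of random landmarks. The kernel exponents are sharp in the three settings of Table 1.

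The lower bounds concern the Nyström matrices, rather than the final plots or other ways of decoding the clients' messages. They use dimension proportional to $n$ and do not cover early-stopped runs. For $\beta=1$, we have not determined the exponent when $d=1$, nor shown that $1/4$ remains the correct exponent for unrestricted data.

## Appendix A. Proof of Theorem 1

Write points as $z=(u,w)\in\mathbb R^d\times\mathbb R^{n/2}$, and let $\|\cdot\|_1$ be the total variation norm. Put $\delta(z)=\min\{1,\operatorname{dist}(z,Y^*)\}$ and

$$\varphi(t)=10^{-3}(t^2+t^4)(t+4)^2,\qquad k_1(z,z')=k(u,u')\,e^{-(|w|^2+|w'|^2)/2}\,\varphi(\langle w,w'\rangle)\ge0 .$$

**Lemma 1.** *There is an absolute $c_1>0$ such that every $Y$ of size $n$ satisfies*

$$n^2\|\psi_{\nu_Y}-\psi_{\nu_{Y^*}}\|^2\ge c_1\sum_j\delta(y_j)^2+\sum_{i\ne j}k_1(y_i,y_j).$$

*Proof.* Since $10^3\varphi(t)=16t^2+8t^3+17t^4+8t^5+t^6$, the Taylor coefficients of $e^t-\varphi(t)$ are nonnegative. Hence $k-k_1$ is positive semidefinite. Distinct planted points have $\langle w,w'\rangle\in\{0,-4\}$, so $k_1$ vanishes between them. Replacing $k$ by $k_1$ therefore bounds the left side from below by $\sum_j\Psi(y_j)+\sum_{i\ne j}k_1(y_i,y_j)$, where

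$$\Psi(z)=e^{-4}\varphi(4)+k_1(z,z)-2\sum_{y\in Y^*}k_1(y,z).$$

It remains to show that $\Psi\ge c_1\delta^2$.

Let $s=|w|^2$ and $a_l(s)=e^{-s/2}s^l(s+4)$ for $l=1,2$. The values of $t^{2l}(t+4)^2$ at $t=\pm2w_i$ sum to $8\cdot4^l w_i^{2l}(w_i^2+4)$. Completing the square gives

$$10^3\Psi(z)=\sum_{l=1}^2\big(a_l(s)-a_l(4)\big)^2+2e^{-s/2}\sum_{l=1}^2a_l(4)B_l,$$

where

$$B_l=s^l(s+4)-\sum_ik(u,u_i)\,w_i^{2l}(w_i^2+4).$$

We have $B_l\ge0$ because $w_i^2\le s$ and $k\le1$.

Since $a_2(s)=s\,a_1(s)$, the first sum vanishes only at $s=4$, and its second derivative there is positive. It also has a positive limit as $s\to\infty$. It is therefore at least an absolute multiple of $\min\{1,(s-4)^2\}$, which settles the case $|s-4|\ge1$.

Suppose $|s-4|<1$, and let $i$ maximize $|w_i|$. Then

$$B_1\ge s(s-w_i^2)+4w_i^2\big(1-k(u,u_i)\big).$$

If $w_i^2<1$, then $B_1\ge6$ and we are done. Otherwise $\Psi(z)$ is at least an absolute multiple of

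$$(s-4)^2+(s-w_i^2)+\min\{1,|u-u_i|^2\}.$$

On the other hand,

$$\operatorname{dist}(z,Y^*)^2\le|u-u_i|^2+(s-w_i^2)+(|w_i|-2)^2,$$

and $(|w_i|-2)^2\le(w_i^2-4)^2\le2(s-4)^2+8(s-w_i^2)$. This proves the lemma. ∎

The next lemma supplies the data along each private axis. Define the even function

$$V(x)=\Big(1,\ e^{-x^2/2},\ \tfrac12\big[(x-2)e^{-(x-2)^2/2}-(x+2)e^{-(x+2)^2/2}\big]\Big).$$

**Lemma 2.** *For every $r\in\mathbb R^3$ there is a symmetric signed measure $\tau$ on $\{0,\pm2,\pm3,\pm5\}$, nonnegative off $\{\pm2\}$, with $\int V\,d\tau=r$ and $\|\tau\|_1\le C|r|$. The constant $C$ is absolute.*

*Proof.* To four decimals,

$$V(0)=(1,\,1,\,-0.2707),\qquad V(2)=(1,\,0.1353,\,-0.0007),$$
$$V(3)=(1,\,0.0111,\,0.3033),\qquad V(5)=(1,\,0.0000,\,0.0167).$$

Thus $V(0),V(3),V(5)$ form a basis, and $V(2)=p_0V(0)+p_3V(3)+p_5V(5)$ with positive coefficients $(p_0,p_3,p_5)\approx(0.135,0.074,0.791)$. Write $r=\sum_{x\in\{0,3,5\}}r_xV(x)$ and let $t=\max_x|r_x|/p_x$. The symmetrization of $\sum_x(r_x+tp_x)\delta_x-t\delta_2$ has the required properties. ∎

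*Proof of Theorem 1.* In Steps 1–3, constants $C$ depend only on $A$. We fix a small $b>0$ below and assume $n\ge1/b$.

**Step 1: the data distribution.** Let $h_0$ be the common value of $h(u_i)$. Apply Lemma 2 with

$$r=\Big(-\tfrac1n-b\,\mu_0(\mathbb R^d),\ \ -b,\ \ e^{-2}b\,(nh_0+2)\Big), \tag{4}$$

so that $\|\tau\|_1\le Cb$. Let $\tau_i$ be the image of $\tau$ under $x\mapsto xe_i$, and define $\mu$ by

$$(1-\tfrac1n)\mu=\nu_{Y^*}+b\,\mu_0\otimes\delta_0+\frac2n\sum_i\delta_{u_i}\otimes\tau_i .$$

Take $b$ small enough that $\|\tau\|_1\le1/4$. By the first coordinate of (4), $\mu$ is then a probability measure. It has at most $5n$ atoms, dominates $b\,\mu_0\otimes\delta_0$, and gives mass at least $3/(4n)$ to each planted point.

**Step 2: global optimality.** Let $g=(1-\frac1n)\psi_\mu-\psi_{\nu_{Y^*}}$ and $T(t)=\int e^{-x^2/2}(\cosh(xt)-1)\,d\tau(x)$. By the second coordinate of (4),

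$$g(u,w)=e^{-|w|^2/2}\Big[b\,h(u)+\frac2n\sum_ik(u,u_i)T(w_i)\Big]. \tag{5}$$

The function $T$ is even and $T(0)=T'(0)=0$. Hence $g$ takes a single value $g_*$ on $Y^*$. At $(u_i,\pm2e_i)$, its derivatives in $u$ and in $w_j$, $j\ne i$, vanish. Along the remaining axis,

$$g(u_i,te_i)=b\big(h_0+\tfrac2n\big)e^{-t^2/2}+\frac2n\int e^{-(x-t)^2/2}\,d\tau(x),$$

and the third coordinate of (4) makes the derivative vanish at $t=\pm2$. So $\nabla g=0$ on $Y^*$.

For $l=0,1,2$ we have $|T^{(l)}(t)|\le Cb|t|^{2-l}e^{5|t|}$. Also $\sum_i|w_i|^{2-l}|\xi_i|^l\le|w|^{2-l}$ whenever $|\xi|\le1$. The bracket in (5) and its first two directional derivatives are therefore at most $Cb(1+|w|^2)e^{5|w|}/n$ in absolute value. The Gaussian factor absorbs this growth, so $\|g\|_{C^2}\le Cb/n$. Taylor's theorem at the nearest planted point, together with the bound on $|g|$, gives

$$|g(z)-g_*|\le Cb\,\delta(z)^2/n\qquad\text{for all }z.$$

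Now

$$J_\mu(Y)-J_\mu(Y^*)=\|\psi_{\nu_Y}-\psi_{\nu_{Y^*}}\|^2-\frac2n\sum_j\big(g(y_j)-g_*\big).$$

Fix $b$ so that also $2Cb\le c_1/2$. Lemma 1 yields, for every $Y$,

$$n^2\big(J_\mu(Y)-J_\mu(Y^*)\big)\ge\frac{c_1}2\sum_j\delta(y_j)^2+\sum_{i\ne j}k_1(y_i,y_j). \tag{6}$$

**Step 3: a finite dataset.** Round each mass of $\mu$ up or down to a multiple of $1/n_x$, keeping the total equal to one. This defines $X$ with $\|\mu_X-\mu\|_1\le5n^{-4}$ and proves (a).

Since $|J_{\mu_X}-J_\mu|\le20n^{-4}$ uniformly, a near-optimal $Y$ has $J_\mu(Y)-J_\mu(Y^*)\le2n^{-3}$ for large $n$. Both sums in (6) are then at most $C/n$, so every landmark is within $\sqrt{C/n}$ of a planted point. Two landmarks near the same planted point would contribute at least $\frac12e^{-4}\varphi(4)$ to the second sum, which is impossible for large $n$. The nearest-point assignment is thus a bijection, and (b) follows.

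**Step 4: the Nyström error.** Constants $C'$ may now depend on $\omega$. Let $S_Y$ map $a\in\mathbb R^n$ to $\sum_ja_j\kappa(\cdot,y_j)$.

The Gram matrix of $k^\beta$ on $Y^*$ is the sum of two matrices. The first has entries $e^{-4\beta}k^\beta(u_i,u_j)$ and is positive semidefinite. The second is block diagonal, and its $2\times2$ blocks have eigenvalues $(1-e^{-4\beta})^2$ and $1-e^{-8\beta}$. Hence the smallest singular value of $S_{Y^*}$ is at least $\sigma>0$, where $\sigma^2=\int(1-e^{-4\beta})^2d\omega$. By (b),

$$\|S_Y-S_{Y^*}\|^2\le\sum_j\big(2-2\kappa(y_j,y_j^*)\big)\le C'/n .$$

For large $n$, the smallest singular value of $S_Y$ is therefore at least $\sigma/2$.

Let $\Pi$ project onto the range of $S_Y$. Since $S_{Y^*}^\top f=0$, we have $\|\Pi f\|_\kappa\le(2/\sigma)|S_Y^\top f|\le C'/\sqrt n$. The function $f-\Pi f$ vanishes on $Y$, has norm at most one, and satisfies $(f-\Pi f)^2\ge f^2/2-C'/n$ pointwise. Insert it in (3), and use $\mu\ge b\,\mu_0\otimes\delta_0$ and $\|\mu_X-\mu\|_1\le5n^{-4}$. This proves (c) for large $n$, and enlarging $C'$ covers the remaining values. ∎

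## Appendix B. Proof of Theorem 2

Throughout this appendix, $\kappa=\int_1^2k^\beta d\beta$. Hats denote Nyström estimates on $X$.

**Lemma 3.** *If $Y$ consists of at least two points, all distinct, then $W=D_{Y,Y}$ is invertible with exactly one positive eigenvalue, and*

$$\widehat D-D_{X,X}\succeq\tfrac18\big(K_{X,X}-\widehat K\big)\succeq0 .$$

*Proof.* We use the classical identity $|x|=(2\pi)^{-1/2}\int_0^\infty(1-e^{-\beta|x|^2/2})\beta^{-3/2}d\beta$ (Schoenberg 1938). For a finitely supported signed measure $\sigma$ of total mass zero, keeping only $\beta\in[1,2]$ gives

$$-\iint|x-x'|\,d\sigma\,d\sigma\ge\frac1{4\sqrt\pi}\iint\kappa\,d\sigma\,d\sigma\ge\frac18\iint\kappa\,d\sigma\,d\sigma. \tag{7}$$

The right side is positive unless $\sigma=0$. So $W$ is negative definite on a hyperplane, and since its trace is zero, the first claim follows.

Identify vectors $a$ and $v$ with signed measures on $X$ and $Y$. Let $Q(v)$ be the left side of (7) for $\sigma=a-v$, whatever its total mass. With $v_0=W^{-1}D_{Y,X}a$,

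$$Q(v)=a^\top(\widehat D-D_{X,X})a-(v-v_0)^\top W(v-v_0).$$

Choose $v=v_0+t\mathbf 1$ so that $a-v$ has total mass zero. As $\mathbf 1^\top W\mathbf 1\ge0$,

$$a^\top(\widehat D-D_{X,X})a\ge Q(v)\ge\frac18\iint\kappa\,d(a-v)\,d(a-v)\ge\frac18a^\top(K_{X,X}-\widehat K)a .$$

The last step holds because $a^\top(K_{X,X}-\widehat K)a$ is the minimum of the double integral over all $v$. ∎

*Proof of Theorem 2.* Apply Theorem 1 with $d=0$ and $\mu_0=\nu_0$, so that $h=0$ and $Y^*=\{\pm2e_i\}$. Let

$$f(x)=\int_1^2\operatorname{sign}(\beta-\tfrac32)\,e^{2\beta-4}\,e^{-\beta|x|^2/2}\,d\beta .$$

For every finitely supported $\sigma$,

$$\Big|\int f\,d\sigma\Big|\le\int_1^2\Big(\iint k^\beta\,d\sigma\,d\sigma\Big)^{1/2}d\beta\le\Big(\iint\kappa\,d\sigma\,d\sigma\Big)^{1/2},$$

so $\|f\|_\kappa\le1$. Moreover $f(x)=0$ when $|x|=2$, and $f(0)=\frac12(1-e^{-1})^2$. Near-optimal landmarks are distinct by Theorem 1(b). Lemma 3 and Theorem 1(c) give

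$$E_D(X,Y)\ge\frac b{16}f(0)^2-\frac{C'}{8n},$$

which proves the lower bound.

For $n\ge3$, the positive eigenvalue of $W$ is strictly the largest in modulus, because the trace is zero. Truncation to rank $r\ge1$ therefore discards only negative eigenvalues. Then $W_r^\dagger\succeq W^{-1}$, and the error can only increase.

Now draw the landmarks uniformly. Deleting repeated landmarks does not change $\widehat D$. By Theorem 1(a), with probability $1-o(1)$ the first $n/2$ samples include two distinct points $y,y'\in Y^*$. Let $\rho$ be the kernel $\widehat D-D$ for these two landmarks alone. It is positive semidefinite by Lemma 3, and on the data

$$\rho(x,x)=2|x-y||x-y'|/|y-y'|\le35.$$

By the quotient rule for Schur complements, the residual $\widehat D-D_{X,X}$ for all the landmarks is the Nyström residual of $\rho$ for the remaining ones. This is dominated by the residual for the last $n/2$ samples, which are independent of $\rho$. Applying (1) to $\rho/35$ with $\delta=1/n$ completes the proof. ∎

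## Appendix C. Proof of Theorem 3

The functions $e^{-\beta|x|^2/2}\beta^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the space of $k^\beta$ (Steinwart, Hush, and Scovel 2006). In particular, $f_0(u)$ and $f_0(u)e^{-\beta|w|^2/2}$ have the same norm. So if $f_0$ vanishes at every $u_i$, Theorem 1(c) gives

$$E_{k^\beta}(X,Y)\ge\frac b2\cdot\frac{\int f_0^2\,d\mu_0}{\|f_0\|_{k^\beta}^2}-\frac{C'}n. \tag{8}$$

We construct two pairs, each admissible with an absolute constant $A$.

### Part (a): points on a sphere

Write $n=4q^2$ with $q$ a power of two, and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Let the $u_i$ be the $2q^2$ unit vectors

$$v=\pm q^{-1/2}\big((-1)^{\operatorname{Tr}(ax+a'x^3)}\big)_{x\in\mathbb F_q},\qquad a,a'\in\mathbb F_q .$$

This is the standard BCH construction of four-wise independent signs (Alon, Babai, and Itai 1986).

The average of $v_{x_1}v_{x_2}v_{x_3}v_{x_4}$ is zero unless $\sum x_j=\sum x_j^3=0$. When $\sum x_j=0$, we have $\sum x_j^3=(x_1+x_2)(x_1+x_3)(x_2+x_3)$, so the indices must coincide in pairs. Consequently

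$$\mathbb E_{v\sim\nu_0}\langle v,u\rangle^4\le3|u|^4/q^2=12|u|^4/n. \tag{9}$$

Let $\nu_0'$ be the dilation of $\nu_0$ by $\sqrt2$, and put $\bar\mu=\frac12e^{-1/2}\delta_0+\frac12e^{1/2}\nu_0'$. Then

$$\bar h(u):=\psi_{\bar\mu}(u)-\psi_{\nu_0}(u)=e^{-(1+|u|^2)/2}\,\mathbb E\,S(\langle v,u\rangle),$$

where $S(t)=\frac12+\frac12\cosh(\sqrt2t)-\cosh t$. This function vanishes to fourth order at zero, so $|S^{(l)}(t)|\le C|t|^{4-l}e^{2|t|}$ for $l\le2$. By Hölder's inequality and (9), for unit $\xi$,

$$\big|\partial_\xi^l\,\mathbb E\,S(\langle v,u\rangle)\big|\le C|u|^{4-l}e^{2|u|}/n .$$

Hence $\|\bar h\|_{C^2}\le C/n$.

Multiplying coordinates by the signs of any $u_i$ preserves $\nu_0$, and these maps act transitively on the $u_i$. The coordinate permutations $x\mapsto x+x_0$ also preserve $\nu_0$, because $\operatorname{Tr}(cx^2)=\operatorname{Tr}(c^{1/2}x)$. Their common fixed vectors are the multiples of $\mathbf 1$, and $q^{-1/2}\mathbf 1$ is one of the $u_i$. It follows that $\bar h$ is constant on the $u_i$ and that $\nabla\bar h(u_i)=\eta u_i$ for a single $\eta=O(1/n)$.

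Set $\mu_0=\bar\mu+e^{1/2}\eta\,\delta_0$. This cancels the gradients, so $(\mu_0,\nu_0)$ is admissible for large $n$, with $\mu_0(\{0\})\ge1/4$.

The function $f_0(u)=e^{-\beta|u|^2/2}(|u|^2-1)$ vanishes at the $u_i$. It has $f_0(0)^2=1$ and squared norm $1+2q/\beta^2=1+\sqrt n/\beta^2$. Now (8) proves the bound. The data have norm at most $\sqrt{26}$ and dimension $q+n/2\le n$.

### Part (b): interlaced polygons

Let $\zeta$ be the large solution of $\zeta^6e^{-\zeta^2/2}=1/n$, so that $\zeta^2\sim2\log n$. Choose a power of two $N\in[\zeta^3,2\zeta^3)$, and set $r=N/\zeta\in[\zeta^2,2\zeta^2)$ and $z(\phi)=r(\cos\phi,\sin\phi)$. Let the $u_i$ list each vertex $z(2\pi j/N)$ exactly $n/(2N)$ times. Let $\bar\mu$ be uniform on the points $z(\phi_j)$ with $\phi_j=(2j+1)\pi/N$, and put $\bar h=\psi_{\bar\mu}-\psi_{\nu_0}$.

We bound $\bar h$ by the usual contour shift for the trapezoidal rule (Trefethen and Weideman 2014). Fix $u$, a unit vector $\xi$ and $l\le2$. The function $G(\phi)=\partial_\xi^lk(u,z(\phi))$ is entire and periodic. On the lines $|\operatorname{Im}\phi|=\zeta/r$,

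$$|\operatorname{Im}z|^2=r^2\sinh^2(\zeta/r)\le\zeta^2+1,\qquad|k(u,z)|=e^{-|u-\operatorname{Re}z|^2/2+|\operatorname{Im}z|^2/2}.$$

Differentiation contributes a factor at most $1+|u-\operatorname{Re}z|^2+|\operatorname{Im}z|^2$, so $|G|\le C\zeta^2e^{\zeta^2/2}$ on these lines. The Fourier coefficients therefore satisfy $|\widehat G(jN)|\le C\zeta^2e^{\zeta^2/2-|j|\zeta^2}$. Since $\partial_\xi^l\bar h(u)=-2\sum_{j\text{ odd}}\widehat G(jN)$,

$$\|\bar h\|_{C^2}\le C\zeta^2e^{-\zeta^2/2}.$$

By dihedral symmetry, each of $\bar h$ and $\psi_{\bar\mu}$ has the same value at all vertices, and a radial gradient with the same radial component. For $\psi_{\bar\mu}$ that component is

$$-\frac1N\sum_jr(1-\cos\phi_j)\,e^{-r^2(1-\cos\phi_j)}\le-\frac c{r^2}.$$

Indeed, on the order of $\zeta$ angles lie in $[1/r,2/r]$, and each contributes on the order of $1/r$ to the sum. We can thus cancel the gradients by taking $\mu_0=(1+\eta)\bar\mu$ with

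$$|\eta|\le Cr^2\zeta^2e^{-\zeta^2/2}=O(1/n).$$

The resulting pair is admissible.

Let

$$f_0(u)=\frac1{2\pi}\int_0^{2\pi}k^\beta(u,z(\phi))\sin(N\phi/2)\,d\phi,$$

and put $t=\beta r^2$ and $\lambda=e^{-t}I_{N/2}(t)$, where $I_j$ is the modified Bessel function. Then $f_0(z(\phi))=\lambda\sin(N\phi/2)$ and $\|f_0\|_{k^\beta}^2=\lambda/2$. So $f_0$ vanishes at the $u_i$, and the ratio in (8) equals $2(1+\eta)\lambda\ge\lambda$.

Amos (1974) proves that

$$\frac{I_j(t)}{I_{j-1}(t)}\ge\frac t{j+\sqrt{j^2+t^2}}\qquad(j\ge1,\ t>0),$$

and the right side equals $e^{-\operatorname{arcsinh}(j/t)}\ge e^{-j/t}$. Also $e^{-t}I_0(t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-t(1-\cos\phi)}d\phi\ge c/\sqrt t$ for $t\ge1$. Multiplying these bounds, with $c_\beta$ changing from one occurrence to the next,

$$\lambda\ge\frac c{\sqrt t}\exp\Big(-\frac{N^2+2N}{8t}\Big)\ge c_\beta\,\zeta^{-2}e^{-\zeta^2/(8\beta)}=c_\beta\,\zeta^{-2}(n\zeta^6)^{-1/(4\beta)}.$$

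For $\beta\ge1/2$ this dominates the term $C'/n$ in (8), which proves (b). ∎

## Appendix D. Proof of Theorem 4

Write $\mu=\mu_X$ and $\nu=\nu_Y$. For independent samples from $\mu$, the expected value of $J_\mu$ is $(1-\|\psi_\mu\|^2)/n+\|\psi_\mu\|^2/n^2\le1/n$. A near-optimal $Y$ therefore satisfies

$$\|\psi_\mu-\psi_\nu\|\le\sqrt{n^{-1}+n^{-3}}+n^{-1}\le\epsilon:=2n^{-1/2}.$$

### Part (a)

Let $\kappa=k^{1/2}$, and let $f$ be feasible in (3). Then

$$\int f^2d\mu=\Big\langle f\otimes f,\int\kappa(\cdot,x)\otimes\kappa(\cdot,x)\,d(\mu-\nu)(x)\Big\rangle .$$

The second factor has norm $\|\psi_\mu-\psi_\nu\|\le\epsilon$, which proves (a).

### Part (b)

We may assume that $n$ is large and $R\ge1$. Use coordinates $(u,w)\in\mathbb R^d\times\mathbb R^{m-d}$ in which the data satisfy $|w|\le R$, and let $L=\log(1/\epsilon)$.

**Step 1: discard distant landmarks.** Let $\nu'$ be the restriction of $\nu$ to $|w|>R+2\sqrt L$. There $\psi_\mu\le\epsilon^2$. Since $k\ge0$,

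$$\|\psi_{\nu'}\|^2\le\langle\psi_{\nu'},\psi_\nu\rangle\le\epsilon^2+\epsilon\|\psi_{\nu'}\|,$$

so $\|\psi_{\nu'}\|\le2\epsilon$. The signed measure $\sigma=\mu-(\nu-\nu')$ thus has $\|\psi_\sigma\|\le3\epsilon$ and $\|\sigma\|_1\le2$, and it is supported in $|w|^2\le5L$.

**Step 2: truncate.** Let $f$ be feasible in (3), and let $\gamma=N(0,I_d)$. The Fourier features in $u$ and the monomial features in $w$ give $f=e^{-|w|^2/2}p$, where

$$p(u,w)=\int\sum_\alpha a_\alpha(\xi)\frac{w^\alpha}{\sqrt{\alpha!}}\,e^{i\langle\xi,u\rangle}d\gamma(\xi),\qquad\int|a(\xi)|^2d\gamma\le1 .$$

Here $|a(\xi)|$ is the $\ell^2$ norm. Let $p_j$ keep the terms with $|\alpha|\le j$. By Cauchy–Schwarz,

$$|p|,\,|p_j|\le e^{|w|^2/2},\qquad|p-p_j|^2\le\sum_{i>j}|w|^{2i}/i!\,.$$

Choose $s\in(0,1)$ with $s\log(22e/s)\le\theta$, and set $\ell=\lceil sL\rceil$ and $\ell'=\lceil20L\rceil$. On $|w|^2\le5L$ we have $|p-p_{\ell'}|^2\le e^{5eL-\ell'}\le\epsilon^6$. On $|w|\le R$ we have $|p-p_\ell|^2\le e^{R^2}R^{2\ell}/\ell!\le\epsilon^6$ for large $n$.

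Put $G=e^{-|w|^2/2}p_\ell\,p_{\ell'}$. On the data, $G\ge e^{-|w|^2/2}p^2-2\epsilon^3\ge f^2-2\epsilon^3$. On the retained landmarks $p=0$, so $|G|\le\epsilon^3$. Hence

$$\int f^2d\mu\le\int G\,d\sigma+3\epsilon^3. \tag{10}$$

**Step 3: bound the integral.** Let $P_\xi$ and $Q_\xi$ be the truncations of $\sum_\alpha a_\alpha(\xi)w^\alpha/\sqrt{\alpha!}$ at degrees $\ell$ and $\ell'$. Then $\int G\,d\sigma=\iint H\,d\gamma\,d\gamma$, where

$$H(\xi,\xi')=\int e^{-|w|^2/2}P_\xi(w)Q_{\xi'}(w)\,e^{i\langle\xi+\xi',u\rangle}d\sigma .$$

Define the sequence $\Lambda(\zeta)$ by

$$\Lambda_\alpha(\zeta)=\int e^{-|w|^2/2}\frac{w^\alpha}{\sqrt{\alpha!}}\,e^{i\langle\zeta,u\rangle}d\sigma,$$

so that $\int|\Lambda|^2d\gamma=\|\psi_\sigma\|^2\le9\epsilon^2$. Put

$$B^2=\sum_{i\le\ell}\frac{(\ell+\ell')^i}{i!}\le\Big(\frac{e(\ell+\ell')}\ell\Big)^\ell\le C\epsilon^{-\theta}.$$

We bound $H$ in two ways. First, $|P_\xi(w)|\le B|a(\xi)|$ on the support of $\sigma$, and $e^{-|w|^2/2}|Q_{\xi'}(w)|\le|a(\xi')|$. So

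$$|H|\le2B\,|a(\xi)|\,|a(\xi')|.$$

Second, the coefficient of $w^\chi/\sqrt{\chi!}$ in $P_\xi Q_{\xi'}$ is a sum of terms $\binom\chi\alpha^{1/2}a_\alpha(\xi)a_{\chi-\alpha}(\xi')$ with $|\alpha|\le\ell$. For $|\chi|\le\ell+\ell'$ we have $\sum_{|\alpha|\le\ell}\binom\chi\alpha=\sum_{i\le\ell}\binom{|\chi|}i\le B^2$. By Cauchy–Schwarz, the coefficient vector has norm at most $B|a(\xi)||a(\xi')|$, and so

$$|H|\le B\,|a(\xi)|\,|a(\xi')|\,|\Lambda(\xi+\xi')|.$$

The sum $\xi+\xi'$ has law $\gamma_2=N(0,2I_d)$. Another application of Cauchy–Schwarz gives

$$\Big|\int G\,d\sigma\Big|^2\le B^2\int\min\{4,|\Lambda|^2\}\,d\gamma_2 .$$

For $d=0$ the last integral is at most $9\epsilon^2$. For $d\ge1$, the density $d\gamma_2/d\gamma$ is at most $1/\epsilon$ on $|\zeta|^2\le4L$, and the complement has $\gamma_2$-measure at most $C_dL^{d/2}\epsilon$. The integral is then $O(L^{d/2}\epsilon)$.

By (10), $E_k\le C\epsilon^{1-\theta/2}$ for $d=0$, and $E_k\le CL^{d/4}\epsilon^{(1-\theta)/2}$ for $d\ge1$. Substituting $\epsilon=2n^{-1/2}$ proves (b). ∎
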